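\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\BB}{\mathbb B}
\newcommand{\tX}{\mathcal X}
\newcommand{\tC}{\mathcal C}
\newcommand{\nor}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\mat}{mat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\sign}{sign}

\title{The memory cost of symmetric Tucker decomposition\\ of moments and cumulants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

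\begin{abstract}
We determine how much memory it takes to find a near-best symmetric Tucker subspace from a stream of samples. For order $d$, dimension $n$ and rank $r$, the subspace has about $nr$ parameters, and streaming gradient methods store little else. Sketches of the full decomposition also store a core of size $r^d$. The true cost lies between the two. For each fixed $d\ge3$, one pass with $\widetilde O(nr+r^{d/2+1})$ bits gives a subspace within a factor $1+\eps$ of the global optimum for a moment tensor. For small $\eps$, we prove that $\Omega(nr+r^{d/2+1})$ bits are necessary for odd moments, for signed moments and for cumulants. In particular, the cost is $nr+r^{5/2}$ for the third cumulant and $nr+r^3$ for the fourth, up to logarithms. Independent data and repeated passes do not remove the obstruction: even on i.i.d.\ samples, the memory times the number of passes must be $\Omega(r^{d/2})$. Even moments behave differently. For them, two passes and $\widetilde O(n^{d/4+4})$ bits suffice.
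\end{abstract}

\section{Introduction}

The Tucker decomposition \cite{KB09} summarizes a multiway array by a few directions in each mode. For a symmetric tensor of order $d$ and dimension $n$, the rank-$r$ decomposition consists of a matrix $Q\in\R^{n\times r}$ with orthonormal columns and a core tensor with $r^d$ entries. A leading example is the \emph{sample moment tensor}
\begin{equation}\label{eq:moment}
\mathcal M^d=\frac1p\sum_{i=1}^p x_i^{\otimes d}
\end{equation}
of observations $x_1,\dots,x_p\in\R^n$. In feature extraction and anomaly detection, the span of $Q$ is the object of interest and the core is not needed.

Jin, Kileel, Kolda and Ward \cite{JKKW} showed that $Q$ can be updated directly from the samples. Their scalable projected gradient descent (SPGD) stores $O(nr)$ numbers and one batch of data. It starts from a streaming higher-order eigenvalue decomposition (HOEVD) and tries to improve it toward the best subspace. They proved that the non-streaming iteration converges to critical points. They asked for guarantees in the streaming setting, and for conditions under which the limit is a global optimum.

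Behind these problems is a question that does not depend on the algorithm. \emph{Can a near-best subspace be found from a stream of samples without paying for the core?} For covariance matrices there is nothing to pay, since $r^2\le nr$. We show that for $d\ge3$ there is an unavoidable cost, and that in one pass it equals $r$ times the square root of the size of the core.

\subsection{Related works}

The squared error of the HOEVD is at most $d$ times the optimum \cite{DDV00}, and this factor is tight \cite{FG25}. The HOEVD is a matrix problem for the flattened tensor, so matrix sketching \cite{CW09,CEMMP15} achieves the factor $(1+\eps)d$ with $O(nr)$ stored numbers. Clarkson and Woodruff \cite{CW09} also proved near-tight memory lower bounds for matrices. Implicit computation with moment tensors was developed by Sherman and Kolda \cite{SK20}.

One-pass Tucker algorithms were given by Malik and Becker \cite{MB18}, Sun et al.\ \cite{SGLTU20} and Haselby et al.\ \cite{HINRS23}. They keep a core sketch of size at least $r^d$, which is natural when the core is part of the output. Fixed-parameter algorithms with factor $1+\eps$ appear in \cite{SWZ19,MWZ22}. Our algorithm begins with a range sketch and a reduction to a small tensor, as in \cite{SGLTU20}. The new step is to optimize over that tensor without storing it.

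Streaming lower bounds often go through a reduction to linear sketches; see \cite{LNW14}, and see \cite{Y26} for the use of a recent version due to Jiang, Liu and Yu. Our proofs are direct. Dudeja and Hsu \cite{DH24} proved memory lower bounds, in terms of the ambient dimension, for estimating a planted rank-one signal from moments. We study the dependence on the rank for the approximation problem.

Several of our tools come from other settings. Square roots of the dimension arise in the vector-in-subspace problem \cite{R99} and in Boolean hidden matching \cite{GKKRW07}, where the lower bound rests on level-$k$ inequalities. Fisher information under communication constraints was studied in \cite{BHO20}. Bounding mutual information by Fisher information through a logarithmic Sobolev inequality follows Efroimovich and \cite{ALPC19}. One-sided likelihood ratio bounds were used against adaptive algorithms in \cite{CCHL21}.

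\subsection{Our contributions}

Our first result is the one-pass memory cost, up to logarithmic factors. The upper bound is attained by Algorithm~\ref{alg}. It has relative error and needs no spectral gap or model for the data. The lower bound holds for every algorithm, whatever its running time. The exponent has a simple explanation. A set of $s$ linear measurements of a Gaussian vector in $\R^D$ sees an $s\times s$ corner of the covariance, which carries about $s^2/D$ bits on a generic perturbation of that covariance. Here $D\approx r^d$, and a subspace of $\R^{2r}$ takes about $r^2$ bits to locate. The two balance at $s=r^{d/2+1}$.

Our second result concerns the setting in which SPGD is meant to run. The samples are i.i.d., and the algorithm may read them any number of times. We prove that memory times passes must still be $\Omega(r^{d/2})$.

Our third result is that the parity of the order matters. Even moments are exempt from the lower bounds, and they have to be: for $n=2r$ and large $d$, their positivity roughly halves the exponent. Table~\ref{tab} collects the bounds.

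These results are about memory. The last step of our algorithms is a global optimization in $\widetilde O(r^2)$ or $O(n^2)$ variables, and we do not claim that it is fast.

\begin{table}[h]
\centering\small
\caption{Bits of memory for a $(1+\eps)$-approximation, with $d\ge3$ and a small $\eps>0$ fixed, and $n\ge2r$.}\label{tab}
\begin{tabular}{llll}
\toprule
\bf tensor & \bf data & \bf passes & \bf memory\\
\midrule
odd moment, signed moment, cumulant of order 3 or 4 & arbitrary & $1$ & $\widetilde\Theta(nr+r^{d/2+1})$\\
odd moment, signed moment, cumulant & i.i.d. & $\tau$ & $\Omega(r^{d/2}/\tau)$\\
even moment & arbitrary & $2$ & $\widetilde O(n^{d/4+4})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Symmetric Tucker decomposition in a stream}

\subsection{Notation and background}

We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor. The spectral and nuclear norms of a matrix are $\|\cdot\|_2$ and $\|\cdot\|_*$, and $\dag$ is the pseudoinverse. A \emph{contraction} is a matrix with $\|B\|_2\le1$. Projectors are orthogonal. The set of $n\times r$ matrices with orthonormal columns is $\St(n,r)$.

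The tensor $(B_1\otimes\cdots\otimes B_d)\tX$ is $\tX$ with $B_j$ applied in mode $j$. The flattening $\mat(\tX)\in\R^{n\times n^{d-1}}$ is ordered so that
\[
\mat\big((B_1\otimes\cdots\otimes B_d)\tX\big)=B_1\mat(\tX)(B_2\otimes\cdots\otimes B_d)^\top .
\]
The letters $c,C$ denote positive constants that may change from line to line. They never depend on $n$ or $r$. The notations $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log n$.

\subsection{Problem statement}

For a symmetric tensor $\tX$ and $Q\in\St(n,r)$, the error after the best choice of core is
\[
\err(Q)=\|\tX-P^{\otimes d}\tX\|^2=\|\tX\|^2-\langle\tX,P^{\otimes d}\tX\rangle,\qquad P=QQ^\top .
\]
Let $\OPT$ be its minimum. We call $Q$ an \emph{$\alpha$-approximation} if $\err(Q)\le\alpha\,\OPT$. This notion is invariant under scaling of $\tX$. We will often use that $\|(I-P)\mat(\tX)\|^2\le\err(Q)$.

\begin{definition}[streams and targets]
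A stream consists of items $(w_i,x_i)\in\{\pm1\}\times\mathbb Z^n$ for $i=1,\dots,p$. The length $p$ and all entries are at most $n^\beta$ in absolute value, for a constant $\beta$. The \emph{target} $\tX$ is one of the following:
\begin{enumerate}
\item the moment \eqref{eq:moment}, with all $w_i=1$;
\item the signed moment $\frac1p\sum_iw_ix_i^{\otimes d}$, which is the turnstile model;
\item the $d$-th cumulant tensor of the empirical distribution, with all $w_i=1$.
\end{enumerate}
All targets except the moments of even order are called \emph{cancelling}.
\end{definition}

\begin{definition}[memory]
An algorithm with $s$ bits and $\tau$ passes reads the stream $\tau$ times in the same order. It carries an $s$-bit state from each item to the next, and it outputs a function of the final state. Its update and output maps are arbitrary, and may depend on the time and on a read-only random string. It must succeed with probability at least $2/3$.
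\end{definition}

\section{A one-pass sketch that is smaller than the core}\label{sec:alg}

\subsection{The sketch}

Write $A=\mat(\tX)$. Given $0<\eps<1$ and a large constant $C_0=C_0(d)$, set
\[
k=\lceil C_0r/\eps^2\rceil,\quad m=\min(n,k),\quad \theta=\frac{\eps}{C_0\log^{2d}(2m)},\quad N=\lceil m/\theta^2\rceil,\quad \ell=\lceil N^{d/2}/\theta\rceil .
\]
Draw the following matrices independently.
\begin{itemize}
\item $\Phi\in\R^{n^{d-1}\times k}$ has independent columns, each a Kronecker product of $d-1$ independent sign vectors.
\item $S_1,\dots,S_d\in\R^{N\times n}$ have independent entries $\pm N^{-1/2}$.
\item $\Omega,\Omega'\in\R^{N^{d-1}\times\ell}$ have independent entries $\pm\ell^{-1/2}$.
\end{itemize}
The matrix $A_S=S_1A(S_2\otimes\cdots\otimes S_d)^\top$ is the usual core sketch, with $N^d$ entries. Algorithm~\ref{alg} stores only $2\ell$ combinations of its columns. The first mode is left uncompressed. This lets us project away the dominant directions of $\tX$ after the pass, before their noise can swamp $\OPT$.

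\begin{algorithm}[h]
\caption{One-pass symmetric Tucker subspace}\label{alg}
\textbf{Input:} a stream with target $\tX$; rank $r$; accuracy $\eps$\\
\textbf{Output:} $Q\in\St(n,r)$
\begin{algorithmic}[1]
\State Accumulate $Y=A\Phi$, $W=A_S\Omega$ and $W'=A_S\Omega'$ \Comment{the pass}
\State Choose $V\in\St(n,m)$ whose span contains the columns of $Y$
\State $L_j\gets(S_jV)^\dag$, \ $L'\gets L_2\otimes\cdots\otimes L_d$, \ $\Lambda\gets2L_1WW^\top L_1^\top$
\State Define $\widehat\tC,\widehat\tC'$ by $\mat(\widehat\tC)=L_1W\Omega^\top L'^\top$ and $\mat(\widehat\tC')=L_1W'\Omega'^\top L'^\top$
\State Minimize $\widehat e+\eps\kappa$ over admissible tuples $(\Pi,\kappa,E_0,\dots,E_J)$ \Comment{Section~\ref{sec:sur}}
\State \Return an orthonormal basis for the range of $V(I-\Pi)$
\end{algorithmic}
\end{algorithm}

\subsection{The surrogate cost}\label{sec:sur}

A candidate subspace inside the span of $V$ is described by the projector $\Pi$ onto the discarded directions. We split these directions by scale. Let $J=\lceil\log_2m\rceil$.

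\begin{definition}[admissible tuples]
A tuple $(\Pi,\kappa,E_0,\dots,E_J)$ is admissible if $\Pi$ is a projector of rank $m-r$ on $\R^m$, $0\le\kappa\le\tr\Lambda$, the $E_a$ are projectors summing to $I$, and for every $a$,
\begin{equation}\label{eq:adm}
\|\Pi E_a\|^2\le2^{a+1},\qquad\|\Pi E_a\Lambda^{1/2}\|^2\le\kappa,\qquad\|\Pi E_a\Lambda^{1/2}\|_2^2\le2^{-a}\kappa .
\end{equation}
\end{definition}

\begin{remark}\label{rem:adm}
The admissible tuples form a compact set, and every $\Pi$ of rank $m-r$ belongs to one with $\kappa=\tr(\Pi\Lambda)$. To see this, take the spectral projectors of $\Lambda$ for the intervals $(\kappa/2,\infty)$ when $a=0$, $(2^{-a-1}\kappa,2^{-a}\kappa]$ when $0<a<J$, and $[0,2^{-J}\kappa]$ when $a=J$. Then \eqref{eq:adm} follows from $\sum_a\|\Pi E_a\Lambda^{1/2}\|^2=\kappa$ and $m\le2^J$.
\end{remark}

Let $\tC=(V^\top)^{\otimes d}\tX$ and suppose $QQ^\top=V(I-\Pi)V^\top$. Expand $(I-\Pi)^{\otimes d}$ using $\Pi=\sum_{a,b}E_a\Pi E_b$. This gives
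\begin{equation}\label{eq:expand}
\err(Q)=\|\tX\|^2-\|\tC\|^2+e,\qquad e=\sum\pm\big\langle\tC,(B_1\otimes\cdots\otimes B_d)\tC\big\rangle .
\end{equation}
The sum has $O(\log^{2d}(2m))$ terms. In each term, every $B_j$ is either $I$ or a block $E_a\Pi E_b$, and at least one is a block. Since $\tC$ is symmetric, we can reorder each term so that $B_1$ is a block with the largest value of $a+b$. With this order fixed, the surrogate is
\[
\widehat e=\sum\pm\big\langle\widehat\tC,(B_1\otimes\cdots\otimes B_d)\widehat\tC'\big\rangle .
\]

\section{Memory analysis}

\subsection{Main statements}

Throughout, $d\ge3$, $\beta$ and the approximation factor are fixed. The first two theorems determine the one-pass cost.

\begin{theorem}\label{thm:upper}
Let $\eps>0$. Let the target be a moment or a signed moment, or a cumulant with $d\in\{3,4\}$. For all $n>r$, a $(1+\eps)$-approximation can be computed in one pass with
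\[
O\big((nr+r^{d/2+1}\log^C(2r))\log n\big)\ \text{bits}.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $1\le\alpha<(2^d-1)/(2^d-2)$, let the target be cancelling, and let $\beta$ be large enough. For all $n\ge2r$, every one-pass algorithm that computes an $\alpha$-approximation uses at least $c\,(nr+r^{d/2+1})$ bits.
\end{theorem}

For $d=3$ this covers every $\alpha<7/6$. The second term dominates once $r>n^{2/d}$. The hard streams for that term consist of two i.i.d.\ segments. The next theorem needs only one segment, and allows any number of passes.

\begin{theorem}\label{thm:iid}
In the setting of Theorem~\ref{thm:lower}, let $r$ be large. There are a sample size $p=r^{O(1)}$ and a family of distributions on items with the following property. Suppose an algorithm with $s$ bits and $\tau$ passes computes an $\alpha$-approximation with probability at least $2/3$, whenever the stream is an i.i.d.\ sample of size $p$ from a member of the family. Then $s\tau\ge c\,r^{d/2}$.
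\end{theorem}

\begin{theorem}\label{thm:even}
Let $d$ be even, let $\eps>0$, and let the target be the moment \eqref{eq:moment}. For all $n>r$, a $(1+\eps)$-approximation can be computed in two passes with $O(n^{d/4+4}\log n)$ bits.
\end{theorem}

Thus for $n=2r$, two passes and even $d\ge20$, the moment of order $d$ needs polynomially less memory than the moment of order $d-1$.

\begin{remark}
Consider SPGD with batch size $b$, words of $O(\log n)$ bits, and $n=2r$. By Theorem~\ref{thm:lower}, a one-pass guarantee of near-optimality for odd $d$ requires $b=\Omega(r^{d/2}/\log r)$. By Theorem~\ref{thm:iid}, with $b=O(r)$ and odd $d\ge5$ it requires $\Omega(r^{d/2-2}/\log r)$ passes, even on i.i.d.\ data. No choice of initialization or step sizes avoids this. Any better global guarantee must restrict the distribution of the data.
\end{remark}

We prove the four theorems in the next subsections. The standard results that we use are stated in Appendix~\ref{app:tools}, and the lemmas are proved in the later appendices.

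\subsection{Accuracy of the sketch}

In this subsection and its lemmas, $C$ depends only on $d$ and not on $C_0$. The first two lemmas reduce the problem to $m$ dimensions.

\begin{lemma}\label{lem:range}
With probability at least $0.95$, there is $Q_0\in\St(n,r)$ with columns in the span of $V$ and $\err(Q_0)\le(1+\eps)\OPT$.
\end{lemma}

Fix such $V$ and $Q_0$, and let $\Pi_0=I-V^\top Q_0Q_0^\top V$. Put $H=L_1A_S$, and define $\widetilde\tC$ by $\mat(\widetilde\tC)=HL'^\top$.

\begin{lemma}\label{lem:reduce}
With probability at least $0.9$ over $S_1,\dots,S_d$,
\[
\max_j\|L_j\|_2^2\le2,\qquad\|\widetilde\tC-\tC\|^2\le C\theta^2\,\OPT,\qquad\|\Pi_0H\|^2\le C\,\OPT .
\]
\end{lemma}

The tensors $\widehat\tC$ and $\widehat\tC'$ are not close to $\widetilde\tC$. The key lemma says that they still reproduce the quadratic forms that we need. For $t\ge1$, let
\[
\BB_t=\{B\in\R^{m\times m}:\|B\|_2\le1,\ \|B\|_*\le t\}.
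\]

\begin{lemma}\label{lem:uniform}
Suppose $\max_j\|L_j\|_2^2\le2$. With probability at least $0.95$ over $\Omega,\Omega'$, we have $HH^\top\preceq\Lambda\preceq4HH^\top$, and the following holds for all $t\ge1$ and $\kappa\ge0$. If $\Lambda^{1/2}B_1\Lambda^{1/2}\in(\kappa/t)\BB_t$ and $B_2,\dots,B_d\in2\BB_t\cup\{I\}$, then
\[
\big|\langle\widehat\tC,(B_1\otimes\cdots\otimes B_d)\widehat\tC'\rangle-\langle\widetilde\tC,(B_1\otimes\cdots\otimes B_d)\widetilde\tC\rangle\big|\le C\theta\kappa .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The three lemmas hold together with probability at least $0.8$. Take an admissible tuple and a term of \eqref{eq:expand}. Write $B_1=E_a\Pi E_b=(\Pi E_a)^\top(\Pi E_b)$ and $t=2^{(a+b)/2}$. By \eqref{eq:adm}, the matrix $\Lambda^{1/2}B_1\Lambda^{1/2}$ has nuclear norm at most $\kappa$ and spectral norm at most $\kappa/t$. Since $a+b$ is largest, every other block is a contraction of nuclear norm at most $2t$. So Lemma~\ref{lem:uniform} applies.

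It remains to replace $\widetilde\tC$ by $\tC$. We have
\[
\|\Pi E_a\mat(\widetilde\tC)\|\le C\|\Pi E_aH\|\le C\sqrt\kappa,
\]
and the same holds for $b$. With $\Delta=\|\widetilde\tC-\tC\|$, the replacement therefore changes the term by at most $C\Delta\sqrt\kappa+\Delta^2\le C\theta(\kappa+\OPT)$. Summing over the terms, and taking $C_0$ large,
\[
|\widehat e-e|\le\eps(\kappa+\OPT)\qquad\text{for every admissible tuple.}
\]
By Remark~\ref{rem:adm}, $\Pi_0$ belongs to an admissible tuple with $\kappa_0=\tr(\Pi_0\Lambda)\le4\|\Pi_0H\|^2\le C\,\OPT$. Let $e_0$ and $\widehat e_0$ be its values. The minimizer in line 5 satisfies
\[
e\le\widehat e+\eps\kappa+\eps\,\OPT\le\widehat e_0+\eps\kappa_0+\eps\,\OPT\le e_0+2\eps\kappa_0+2\eps\,\OPT .
\]
Hence $\err(Q)\le(1+C\eps)\OPT$. We rescale $\eps$.

Finally we count the memory. For moments, $Y$, $W$ and $W'$ are sums over the items. After clearing normalizations, they are $nk+2N\ell$ integers of $O(\log n)$ bits. For cumulants, each entry of $Y$ is a joint cumulant of $d$ linear forms in $x$, so it is determined by $2^d$ running sums. Also $A_S$ flattens the joint cumulant of $S_1x,\dots,S_dx$. This is their joint moment, which we sketch as before, plus a polynomial in the joint moments of proper subsets. We store the latter in full. They have at most $N^{d-1}$ entries each, and $N^{d-1}\le N\ell$ when $d\le4$.
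\end{proof}

\subsection{A subspace hidden in a covariance}

Both lower bounds use the same random tensor. From here on, $o(1)$ refers to $r\to\infty$. Let $h=\lfloor r/d\rfloor$ and $D=(2h)^d$. Divide the first $2dh\le n$ coordinates into $d$ groups of size $2h$. For $a\in\R^D=(\R^{2h})^{\otimes d}$, let $\iota(a)$ be the symmetric tensor that has the entry $a_{i_1,\dots,i_d}/\sqrt{d!}$ at every ordering of the indices $i_1,\dots,i_d$, with $i_j$ taken from group $j$. Its other entries are zero. The map $\iota$ is an isometry.

Draw $O=(O_1,\dots,O_d)$ from the Haar measure on $\SO(h)^d$. For a constant $0<\gamma<1$, set
\[
U_j=\begin{bmatrix}0&O_j\\O_j^\top&0\end{bmatrix},\qquad K=U_1\otimes\cdots\otimes U_d,\qquad g\sim\nor(0,I+\gamma K).
\]
The matrix $K$ is symmetric, orthogonal and traceless. For $h\ge3$, the entries of $O_j$ are centered and uncorrelated, with variance $1/h$. So the second moment operator of $U_j$ has norm $2/h$, and by independence
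\begin{equation}\label{eq:iso}
\E\,\tr(KM)^2\le(2/h)^d\|M\|^2=4^d\|M\|^2/D\qquad\text{for every fixed }M\in\R^{D\times D}.
\end{equation}

\begin{lemma}\label{lem:gap}
There are constants $\gamma,\delta,c>0$, depending on $d$ and $\alpha$, and a set $\mathcal G$ of pairs $(O,Q)$ with the following properties.
\begin{enumerate}
\item With probability $1-o(1)$ over $(O,g)$, every $\alpha$-approximation $Q$ of every symmetric $\tX$ with $\|\tX-\iota(g)\|^2\le\delta D$ satisfies $(O,Q)\in\mathcal G$.
\item For each fixed $Q$, we have $\PP((O,Q)\in\mathcal G)\le2e^{-ch^2}$.
\end{enumerate}
\end{lemma}

Next we realize $\iota(a)$ by samples. Under the base law $\mu_0$, the vector $x$ has independent standard Gaussian groups $x^{(1)},\dots,x^{(d)}$ and is zero elsewhere. The weight $w$ is an independent random sign if the target is the signed moment, and is $1$ otherwise. Define
\[
\psi=w\,\sign(x^{(1)})\otimes\cdots\otimes\sign(x^{(d)}),\qquad d\mu_a=(1+\langle a,\psi\rangle)\,d\mu_0\quad\text{for }\|a\|_1\le1 .
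\]
Under $\mu_0$, the vector $\psi\in\{\pm1\}^D$ is symmetrically distributed and has covariance $I$. To get an integer stream of length $p$, we clip each coordinate to $[-p,p]$, round it to a multiple of $1/p$, and multiply by $p$. We regard this map as part of the algorithm, and we ignore the final scaling.

\begin{lemma}\label{lem:sample}
Draw $p/2$ items from $\mu_a$ and $p/2$ items from $\mu_{a'}$, independently. For a cancelling target and a constant $c_d>0$,
\[
\E\big\|\tX-c_d\,\iota(a+a')\big\|^2\le CD/p .
\]
\end{lemma}

\subsection{One pass over an arbitrary stream}

We write $g$ as the difference of two large random vectors, and let each control half of the stream. Let $\mathbb T=(\R/D^2\mathbb Z)^D$, with the uniform probability measure. Let $b$ be uniform on $\mathbb T$ and independent of $(O,g)$, and let $a=b+g\in\mathbb T$.

\begin{lemma}\label{lem:info}
Let $z\in\{0,1\}^s$ be any randomized function of $a$. Then the mutual information satisfies
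\[
I(O;z,b)\le C(s+1)^2/D .
\]
\end{lemma}

The shift by $b$ is essential here. Someone who sees $g$ itself can locate the hidden subspace and describe it in $O(r^2)$ bits.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Represent $a$ and $b$ in $[0,D^2)^D$. Then $a-b=g$ in $\R^D$, except with probability at most $\E\|g\|_1/D^2=o(1)$. Let $\eta=D^{-3}$ and $p=\lambda/\eta^2$, where $\lambda$ is a large even integer. The stream consists of $p/2$ items from $\mu_{\eta a}$, followed by $p/2$ items from $\mu_{-\eta b}$. By Lemma~\ref{lem:sample} and Markov's inequality,
\[
\|\tX/(c_d\eta)-\iota(g)\|^2\le\delta D
\]
with probability at least $0.99-o(1)$.

Fix the random string so that the algorithm succeeds with probability at least $2/3$ on this distribution. For large $r$, Lemma~\ref{lem:gap} shows that $\mathcal G$ has probability at least $1/2$ under the law of $(O,Q)$. It has probability at most $2e^{-ch^2}$ under the product of the marginals. By data processing, $I(O;Q)\ge ch^2/2-2$.

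Let $z$ be the state after the first half. The output is a randomized function of $(z,b)$. So Lemma~\ref{lem:info} gives $(s+1)^2\ge ch^2D$, that is, $s\ge c\,r^{d/2+1}$.

It remains to show $s\ge c\,nr$, which also covers bounded $r$. Take $x_i=(e_i,v_i)$ for $i\le r$, where $e_i\in\R^r$ is a coordinate vector and $v_i\in\{0,1\}^{n-r}$. Append $p-r$ zero vectors. For a moment, $p\tX$ is the image of $\sum_ie_i^{\otimes d}$ under the map $e_i\mapsto x_i$. For the cumulant, it is the image of a tensor within $Cr^{d/2}/p$ of that sum. So for a suitable $p=O(r^{d/2})$, the columns of $\mat(\tX)$ span exactly the span of the $x_i$. Then $\OPT=0$, and a correct output determines every $v_i$. Therefore $2^s\ge\frac23\,2^{r(n-r)}$.
\end{proof}

\subsection{Many passes over independent samples}

An algorithm can now adapt its measurements to what it has seen. We show that its whole history still has the likelihood of a noisy linear measurement of $g$, with total precision $O(s\tau)$.

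Set $L=D^{24}$, $B=D^{26}$, $p=LB$ and $\eta^2=\lambda/p$, where $\lambda$ is a large constant. The family in Theorem~\ref{thm:iid} consists of the rounded laws $\mu_{\eta g}$ with $\|g\|\le3D$. Let $\PP_g$ be the law of $p$ independent items from $\mu_{\eta g}$. For $\|g\|>3D$, put $\PP_g=\PP_0$.

Consider a deterministic algorithm with $S=s\tau\le\sqrt D$. Cut the stream into $L$ blocks of length $B$. The \emph{transcript} $z$ lists the state after every block of every pass, so it has $LS$ bits. Define
\[
y_i=\eta\,\E_0\Big[\sum_{j\in\text{block }i}\psi_j\,\Big|\,z\Big],\qquad y=\sum_{i=1}^Ly_i,\qquad F=\sum_{i=1}^Ly_iy_i^\top .
\]
Call $z$ \emph{good} if $\|y\|\le D$ and $\tr F\le8\lambda S$. Finally, let
\[
\rho_z(g)=\frac{\PP_g(z)}{\PP_0(z)},\qquad\widetilde\rho_z(g)=\exp\big(\langle g,y\rangle-\tfrac12g^\top Fg\big).
\]

\begin{lemma}\label{lem:lan}
Let $r$ be large. If $\|g\|\le3D$, then $\E_0|\rho_z(g)-\widetilde\rho_z(g)|\le D^{-2}$. If $\|g\|^2\le4D$, then $\PP_g(z\text{ is good})\ge1-D^{-2}$.
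\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
Suppose $1\le S\le c_0\sqrt D$ for a small constant $c_0$. Draw $(O,g)$, and then draw the stream from $\PP_g$. Fix the random string as before. By Lemmas~\ref{lem:gap} and~\ref{lem:sample}, $(O,Q)\in\mathcal G$ with probability at least $1/2$. Since $Q$ is a function of $z$, we get a contradiction by showing that $z$ is nearly independent of $O$.

For $\Sigma\in\{I,I+\gamma K\}$, let $\pi_\Sigma$ be the law of $z$ when $g\sim\nor(0,\Sigma)$. Put
\[
\widetilde\pi_\Sigma(z)=\PP_0(z)\int\widetilde\rho_z\,d\nor(0,\Sigma).
\]
After normalization, $\widetilde\rho_z\,d\nor(0,\Sigma)$ is Gaussian, with covariance $(\Sigma^{-1}+F)^{-1}\preceq2I$ and mean $(\Sigma^{-1}+F)^{-1}y$. For good $z$ the mean has norm at most $2D$. Its mass and second moment outside the ball of radius $3D$ are then exponentially small in $D$. So Lemma~\ref{lem:lan} gives
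\begin{equation}\label{eq:close}
\sum_{z\text{ good}}|\pi_\Sigma(z)-\widetilde\pi_\Sigma(z)|=O(D^{-2}),\qquad\sum_{z\text{ good}}\pi_I(z)=1-O(D^{-2}).
\end{equation}

Let $G=F(I+F)^{-1}$ and $v=(I+F)^{-1}y$. For $\Sigma=I$, the Gaussian above has second moment $\|v\|^2+D-\tr G$. Also $\E_0\widetilde\rho_z(g)\le1+D^{-2}$ on the ball. Hence
\[
\sum_{z\text{ good}}\widetilde\pi_I(z)\big(\|v\|^2+D-\tr G\big)\le D+O(1).
\]
For good $z$ we have $\tr G\le8\lambda S$. With \eqref{eq:close}, this yields
\begin{equation}\label{eq:mean}
\sum_{z\text{ good}}\widetilde\pi_I(z)\|v\|^2\le CS .
\end{equation}

We now compare the two covariances. The vector $y$ lies in the range of $F$, say $y=F^{1/2}u$. The Gaussian integral and the Woodbury identity give
\[
2\log\int\widetilde\rho_z\,d\nor(0,\Sigma)=-\log\det R_\Sigma+\|u\|^2-u^\top R_\Sigma^{-1}u,\qquad R_\Sigma=I+F^{1/2}\Sigma F^{1/2}.
\]
Put $M=\gamma G^{1/2}KG^{1/2}$. Then $\|M\|_2\le\gamma$ and $R_{I+\gamma K}=R_I^{1/2}(I+M)R_I^{1/2}$. Using $I-(I+M)^{-1}=M-M(I+M)^{-1}M$, we obtain
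\begin{align*}
2\log\frac{\widetilde\pi_{I+\gamma K}(z)}{\widetilde\pi_I(z)}
&=-\log\det(I+M)+\gamma v^\top Kv-\gamma^2v^\top KG^{1/2}(I+M)^{-1}G^{1/2}Kv\\
&\ge-|\tr(KG)|-|v^\top Kv|-\frac{\|G^{1/2}Kv\|^2}{1-\gamma}.
\end{align*}
For fixed $z$, average over $O$ using \eqref{eq:iso}. The three terms have expectations at most $C\tr G/\sqrt D$, $C\|v\|^2/\sqrt D$ and $C\|v\|^2\tr G/D$ in absolute value. Since $1-x\le-\log x$, the bound \eqref{eq:mean} gives
\[
\E_O\sum_{z\text{ good}}\big(\widetilde\pi_I(z)-\widetilde\pi_{I+\gamma K}(z)\big)_+\le C\Big(\frac S{\sqrt D}+\frac{S^2}D\Big)\le Cc_0 .
\]
By \eqref{eq:close}, the law of $(O,z)$ is within $Cc_0+o(1)$ in total variation of the product of the Haar measure and $\pi_I$. Under that product, $\mathcal G$ has probability $o(1)$. This is a contradiction when $c_0$ is small.
\end{proof}

\subsection{Even moments}

For even $d$, the error is a term linear in the projector minus a sum of nonnegative terms over pairs of samples. Such a sum can be estimated by sampling.

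\begin{proof}[Proof of Theorem~\ref{thm:even}]
Rescale so that $\tX=\sum_ix_i^{\otimes d}$. For a candidate $Q$, let $\Pi=I-QQ^\top$, $u_{ij}=x_i^\top x_j$ and $b_{ij}=x_i^\top\Pi x_j$. Then $\err(Q)=\sum_{i,j}\big(u_{ij}^d-(u_{ij}-b_{ij})^d\big)$. Hence
\[
\err(Q)=d\|\Pi A\|^2-\chi,\qquad\chi=\sum_{i,j}\chi_{ij},\qquad\chi_{ij}=\sum_{k=2}^d\binom dk(-b_{ij})^ku_{ij}^{d-k}.
\]
Each $\chi_{ij}$ is nonnegative, because $u\mapsto u^d$ is convex. Let $\nu_i=\|\Pi x_i\|^2\|x_i\|^{d-2}$ and $\nu=\sum_i\nu_i$. We have
\begin{equation}\label{eq:even}
\chi\le d\err(Q),\qquad\chi_{ij}\le C\nu_i\nu_j,\qquad\sum_j\chi_{ij}\le C\nu_i\sqrt{\err(Q)},\qquad\nu\le n^{d/4}\sqrt{\err(Q)} .
\end{equation}
The first two bounds are immediate. The others follow from Cauchy--Schwarz applied to $(\Pi\otimes I\otimes\cdots\otimes I)\tX$, whose squared norm is at most $\err(Q)$. Pair it with $(\Pi x_i)^{\otimes k}\otimes x_i^{\otimes(d-k)}$ for the third. For the fourth, pair it with the outer product of $\Pi$ and $d/2-1$ copies of $I$.

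In the first pass, store $\Xi=\sum_i\|x_i\|^{d-2}x_ix_i^\top$ and the product of $A$ with a sign matrix of $O(n/\eps^2)$ columns. By Theorem~\ref{thm:sign}, with probability $0.9$ the latter gives $\|\Pi A\|^2$ within a factor $1\pm\eps$ for all $\Pi$.

In the second pass, round each leverage score $\|x_i\|^{d-2}x_i^\top\Xi^\dag x_i$ up to a positive multiple of $1/p$. The rounded scores sum to at most $2n$. Use weighted reservoir sampling to draw independent indices with probabilities $\pi_i$ proportional to them. Since $\|x_i\|^{d-2}x_ix_i^\top$ is at most its leverage score times $\Xi$, we have $\nu_i/\pi_i\le2n\nu$ for every $\Pi$.

Take two lists of $q$ sampled indices. Let $\widehat\chi$ be the average of $\chi_{ij}/(\pi_i\pi_j)$ over the $q^2$ pairs with one index from each list. It is unbiased, and by \eqref{eq:even} and $\chi_{ij}\ge0$,
\[
\operatorname{Var}\widehat\chi\le\frac2q\sum_i\frac{(\sum_j\chi_{ij})^2}{\pi_i}+\frac1{q^2}\sum_{i,j}\frac{\chi_{ij}^2}{\pi_i\pi_j}\le C\Big(\frac{n^{1+d/4}}q+\frac{n^{2+d/2}}{q^2}\Big)\err(Q)^2 .
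\]
For a suitable $q=O(n^{1+d/4}/\eps^2)$, the event $(\widehat\chi-\chi)^2>\eps^2\err(Q)^2$ has probability at most $1/4$. It is a polynomial inequality of degree at most $2d$ in the entries of $\Pi$. By Theorem~\ref{thm:vc}, with probability $0.9$ the median of $O(n^2)$ independent copies of $\widehat\chi$ is within $\eps\err(Q)$ of $\chi$, for all $Q$ at once.

We now know $\err$ everywhere within a factor $1\pm(d+1)\eps$. We minimize this continuous estimate and rescale $\eps$. The memory is dominated by $O(n^2q)$ stored samples of $O(n\log n)$ bits each.
\end{proof}

\section{Conclusion and future work}

A near-best Tucker subspace costs less memory than the core, but it can cost much more than the subspace itself. We found the one-pass cost up to logarithms for odd moments, signed moments, and the third and fourth cumulants. We showed that a square root of the core is still needed with independent samples and a bounded number of passes, and that even moments of high order escape this bound. Three questions remain open.
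\begin{enumerate}
\item \textbf{Even moments.} Our only lower bound for them is $\Omega(nr)$. For the fourth moment with $n=2r$, the one-pass exponent lies between $2$ and $3$.
\item \textbf{A second pass.} Theorems~\ref{thm:upper} and~\ref{thm:iid} differ by a factor of $r$ when the number of passes is bounded. For $d=3,4$, we do not know whether a few passes bring the memory down to $\widetilde O(nr)$.
\item \textbf{Higher cumulants.} For $d\ge5$, our algorithm would have to store lower moments of size $\widetilde O(r^{d-1})$. This exceeds the lower bound.
\end{enumerate}

\begin{thebibliography}{99}\small
\bibitem{AB99} M. Anthony and P. Bartlett, \emph{Neural Network Learning: Theoretical Foundations}, Cambridge University Press, 1999.
\bibitem{ALPC19} E. Aras, K.-Y. Lee, A. Pananjady and T. Courtade, A family of Bayesian Cram\'er--Rao bounds, and inequalities for log-concave priors, ISIT, 2019.
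\bibitem{BHO20} L. Barnes, Y. Han and A. \"Ozg\"ur, Lower bounds for learning distributions under communication constraints via Fisher information, J. Mach. Learn. Res. 21 (2020).
\bibitem{CCHL21} S. Chen, J. Cotler, H.-Y. Huang and J. Li, Exponential separations between learning with and without quantum memory, FOCS, 2021.
\bibitem{CW09} K. Clarkson and D. Woodruff, Numerical linear algebra in the streaming model, STOC, 2009.
\bibitem{CEMMP15} M. Cohen, S. Elder, C. Musco, C. Musco and M. Persu, Dimensionality reduction for $k$-means clustering and low rank approximation, STOC, 2015.
\bibitem{DDV00} L. De Lathauwer, B. De Moor and J. Vandewalle, A multilinear singular value decomposition, SIAM J. Matrix Anal. Appl. 21 (2000).
\bibitem{DH24} R. Dudeja and D. Hsu, Statistical-computational trade-offs in tensor PCA and related problems via communication complexity, arXiv:2204.07526.
\bibitem{FG25} M. Fahrbach and M. Ghadiri, A tight lower bound for the approximation guarantee of higher-order singular value decomposition, arXiv:2508.06693.
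\bibitem{GKKRW07} D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz and R. de Wolf, Exponential separations for one-way quantum communication complexity, with applications to cryptography, STOC, 2007.
\bibitem{HINRS23} C. Haselby, M. Iwen, D. Needell, E. Rebrova and W. Swartworth, Fast and low-memory compressive sensing algorithms for low Tucker-rank tensor approximation from streamed measurements, arXiv:2308.13709.
\bibitem{JKKW} R. Jin, J. Kileel, T. Kolda and R. Ward, Scalable symmetric Tucker tensor decomposition, arXiv:2204.10824.
\bibitem{KB09} T. Kolda and B. Bader, Tensor decompositions and applications, SIAM Rev. 51 (2009).
\bibitem{LNW14} Y. Li, H. Nguyen and D. Woodruff, Turnstile streaming algorithms might as well be linear sketches, STOC, 2014.
\bibitem{MWZ22} A. Mahankali, D. Woodruff and Z. Zhang, Near-linear time and fixed-parameter tractable algorithms for tensor decompositions, arXiv:2207.07417.
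\bibitem{MB18} O. Malik and S. Becker, Low-rank Tucker decomposition of large tensors using TensorSketch, NeurIPS, 2018.
\bibitem{M19} E. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}, Cambridge University Press, 2019.
\bibitem{OD14} R. O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge University Press, 2014.
\bibitem{O16} R. Oliveira, The lower tail of random quadratic forms with applications to ordinary least squares, Probab. Theory Related Fields 166 (2016).
\bibitem{R99} R. Raz, Exponential separation of quantum and classical communication complexity, STOC, 1999.
\bibitem{SK20} S. Sherman and T. Kolda, Estimating higher-order moments using symmetric tensor decomposition, arXiv:1911.03813.
\bibitem{SWZ19} Z. Song, D. Woodruff and P. Zhong, Relative error tensor low rank approximation, arXiv:1704.08246.
\bibitem{SGLTU20} Y. Sun, Y. Guo, C. Luo, J. Tropp and M. Udell, Low-rank Tucker approximation of a tensor from streaming data, arXiv:1904.10951.
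\bibitem{V18} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
\bibitem{Y26} L. F. Yang, Near-optimal bounds for sketching the Schatten norms, arXiv:2608.22247.
\end{thebibliography}

\appendix
\section{Supporting theorems}\label{app:tools}

\begin{theorem}[Hanson--Wright; {\cite[Theorem 6.2.1]{V18}}]\label{thm:hw}
Let $\zeta$ have independent sign or standard Gaussian entries. With probability at least $1-2e^{-u}$, we have $|\zeta^\top M\zeta-\tr M|\le C(\|M\|\sqrt u+\|M\|_2u)$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 4.6.1]{V18}}]\label{thm:sign}
Let $Z$ have $q$ orthonormal columns, and let $\Omega$ have $\ell$ columns with independent entries $\pm\ell^{-1/2}$. With probability at least $1-2e^{-u^2}$, every unit vector $v$ satisfies $\big|\|\Omega^\top Zv\|-1\big|\le C(\sqrt q+u)/\sqrt\ell$.
\end{theorem}

\begin{theorem}[\cite{O16}]\label{thm:tail}
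Let $\phi\in\R^q$ satisfy $\E\phi\phi^\top=I$ and $\E\langle\phi,v\rangle^4\le\varkappa\|v\|^4$ for all $v$. If $k\ge C\varkappa q$, then $k$ independent copies satisfy $\sum_i\phi_i\phi_i^\top\succeq\frac k2I$ with probability at least $0.99$.
\end{theorem}

\begin{theorem}[{\cite[Chapter 5]{M19}}]\label{thm:lsi}
Give $\SO(h)^d$, $h\ge3$, the Haar measure and the metric induced by $\|\cdot\|$. Every smooth $f>0$ satisfies
\[
\E[f\log f]-\E f\log\E f\le\frac Ch\,\E\frac{\|\nabla f\|^2}f .
\]
Every $1$-Lipschitz $f$ satisfies $\PP(|f-\E f|\ge u)\le2e^{-chu^2}$.
\end{theorem}

\begin{theorem}[Bonami; {\cite[Theorem 9.21]{OD14}}]\label{thm:bonami}
A multilinear polynomial $f$ of degree $k$ in independent signs satisfies $\|f\|_{L^q}\le q^{k/2}\|f\|_{L^2}$ for $q\ge2$.
\end{theorem}

\begin{theorem}[Warren, Vapnik--Chervonenkis; {\cite[Chapters 4 and 8]{AB99}}]\label{thm:vc}
Let $f$ be a random polynomial on $\R^q$ of degree at most $2d$. Take $C(d)\,q$ independent copies. With probability at least $0.9$, for every $x\in\R^q$ the fraction of copies that are positive at $x$ is within $1/8$ of $\PP(f(x)>0)$.
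\end{theorem}

We also need a standard net argument.

\begin{lemma}\label{lem:net}
For each integer $1\le t\le m$ there is a set $\mathcal S_t$ of at most $e^{Cmt}$ contractions of rank at most $t$ with the following property. Every multilinear form $\varphi$ in at most $d$ arguments satisfies $\sup_{\BB_t}|\varphi|\le2\max_{\mathcal S_t}|\varphi|$, where all arguments range over the indicated set.
\end{lemma}

\begin{proof}
By the singular value decomposition, $\BB_t$ is the convex hull of the contractions of rank at most $t$. These are products of an $m\times t$ and a $t\times m$ contraction. By a volume bound they have a $\frac1{4d}$-net $\mathcal S_t$ in the spectral norm, of size $e^{Cmt}$. The difference between such a contraction and a nearest net point has rank at most $2t$, so it lies in $\frac1{2d}\BB_t$. Replacing one argument at a time gives $\sup|\varphi|\le\max|\varphi|+\frac12\sup|\varphi|$.
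\end{proof}

\section{Proof of Lemma~\ref{lem:range}}

Let $P$ be an optimal projector, $P'=P^{\otimes(d-1)}$ and $\tX_*=P^{\otimes d}\tX$. Then $A_*=\mat(\tX_*)=PAP'$. The first-order optimality condition, as computed in \cite{JKKW}, is $(I-P)AP'A^\top P=0$. This says that $(A-A_*)A_*^\top=0$. Hence $A_*=AZZ^\top$, where $Z$ is an orthonormal basis for the row space of $A_*$. It has at most $r$ columns. Put $R=A-A_*$, so that $RZ=0$ and $\|R\|^2=\OPT$.

A column $\phi$ of $\Phi$ has covariance $I$. It also satisfies $\E\langle\phi,v\rangle^4\le3^{d-1}\|v\|^4$, by the fourth moment bound for signs and Minkowski's inequality, applied to one factor at a time. By Theorem~\ref{thm:tail}, $Z^\top\Phi\Phi^\top Z\succeq\frac k2I$ with probability $0.99$. On this event,
\[
Y(Z^\top\Phi)^\dag=AZ+R\Phi\Phi^\top Z\,(Z^\top\Phi\Phi^\top Z)^{-1}.
\]
The matrix $R\Phi\Phi^\top Z$ is a sum of $k$ independent centered terms, so its mean squared norm is at most $3^{d-1}kr\,\OPT$. The columns on the left lie in the span of $V$. Thus, with probability $0.95$,
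\[
\|(I-VV^\top)A_*\|^2\le C(r/k)\,\OPT .
\]
Projecting one mode at a time, we get
\[
\|\tX-(VV^\top)^{\otimes d}\tX_*\|\le\sqrt{\OPT}+d\,\|(I-VV^\top)A_*\|\le\sqrt{(1+\eps)\OPT}.
\]
The tensor $(VV^\top)^{\otimes d}\tX_*$ is supported on the range of $VV^\top P$. Let $Q_0$ be a basis for an $r$-dimensional subspace of the span of $V$ that contains this range. \qed

\section{Proof of Lemma~\ref{lem:reduce}}

By Theorem~\ref{thm:sign}, with probability $0.99$ all the matrices $G_j=V^\top S_j^\top S_jV$ satisfy $G_j\succeq\frac12I$. Then $\|L_j\|_2^2\le2$, and
\[
L_jS_j=V^\top+G_j^{-1}F_j,\qquad F_j=V^\top S_j^\top S_j(I-VV^\top).
\]
Each $F_j$ is an average of $N$ independent centered terms. The fourth moment bound for signs gives $\E F_j^\top F_j\preceq(3m/N)(I-VV^\top)$. Also $\|(I-VV^\top)A\|^2\le\err(Q_0)\le2\,\OPT$.

Expand $\widetilde\tC=(L_1S_1\otimes\cdots\otimes L_dS_d)\tX$. One of the $2^d$ terms is $\tC$, and every other term contains some $F_j$. Dropping the factors $G_j^{-1}$ costs at most a factor $2^d$ in norm. By independence and the symmetry of $\tX$, what remains has mean squared norm at most $6(m/N)\OPT\le6\theta^2\OPT$. Markov's inequality gives the second claim.

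For the third claim, average over $S_2,\dots,S_d$:
\[
\E\|\Pi_0H\|^2=\|\Pi_0L_1S_1A\|^2\le2\|\Pi_0V^\top A\|^2+8\|F_1A\|^2 .
\]
Here $\|\Pi_0V^\top A\|^2\le\err(Q_0)$ and $\E\|F_1A\|^2\le6\theta^2\OPT$. Apply Markov's inequality twice more. \qed

\section{Proof of Lemma~\ref{lem:uniform}}

Let $Z$ have $m$ orthonormal columns whose span contains the rows of $H$. We have $\ell\ge m/\theta^2$. By Theorem~\ref{thm:sign}, with probability $0.98$ both $Z^\top\Omega\Omega^\top Z$ and $Z^\top\Omega'\Omega'^\top Z$ lie between $\frac12I$ and $2I$, and
\[
\|\Omega'\|_2\le C\xi,\qquad\xi=1+\sqrt{N^{d-1}/\ell}.
\]
Since $\Lambda=2H\Omega\Omega^\top H^\top$, the first claim follows. It implies that $H=\Lambda^{1/2}RZ^\top$ for a contraction $R$. Therefore $H^\top B_1H=(\kappa/t)ZGZ^\top$ for some $G\in\BB_t$.

Put $\Theta=ZGZ^\top$ and $M=L'^\top(B_2\otimes\cdots\otimes B_d)^\top L'$, so that $\|M\|_2\le C$. The difference in the lemma is $\kappa/t$ times
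\begin{align*}
\varphi&=\tr(\Omega\Omega^\top\Theta\,\Omega'\Omega'^\top M)-\tr(\Theta M)\\
&=\tr\big((\Omega\Omega^\top-I)\,\Theta\,\Omega'\Omega'^\top M\big)+\tr\big((\Omega'\Omega'^\top-I)\,M\Theta\big).
\end{align*}
We must show that $|\varphi|\le C\theta t$ for all $G\in\BB_t$ and all allowed $B_2,\dots,B_d$. It suffices to treat integers $1\le t\le m$. Fix $t$ and the set of $j$ with $B_j=I$. Then $\varphi$ is multilinear in $G$ and the remaining $B_j$. By Lemma~\ref{lem:net}, up to a constant factor it suffices to treat $e^{Cmt}$ fixed choices, in which $\|G\|_2\le1$ and $\|G\|\le\sqrt t$.

For a fixed matrix $\Gamma$, Theorem~\ref{thm:hw} gives, with probability $1-2e^{-u}$,
\[
\big|\tr((\Omega\Omega^\top-I)\Gamma)\big|\le C\big(\|\Gamma\|\sqrt{u/\ell}+\|\Gamma\|_2\,u/\ell\big).
\]
Apply this to the first trace, conditionally on an $\Omega'$ that obeys the bounds above. Since $\|Z^\top\Omega'\|_2\le\sqrt2$, we have $\|\Gamma\|\le C\xi\sqrt t$ and $\|\Gamma\|_2\le C\xi$. The second trace is handled in the same way, using the randomness of $\Omega'$. Take $u=C'mt$, with $C'$ so large that the failure probabilities sum to less than $0.01$. Then
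\[
|\varphi|\le Ct\,\xi\sqrt{m/\ell}\le Ct\big(\sqrt{m/\ell}+N^{d/2}/\ell\big)\le C\theta t .
\]
This completes the proof. \qed

\section{Proof of Lemma~\ref{lem:gap}}

Condition on $O$. For fixed contractions $B_j$ of size $2dh$, the quantity $\langle\iota(g),(B_1\otimes\cdots\otimes B_d)\iota(g)\rangle$ is a quadratic form in $D$ standard Gaussians, whose matrix has spectral norm at most $2$. Apply Theorem~\ref{thm:hw} with $u=Ch^2$, and Lemma~\ref{lem:net} with $t=m=2dh$. With probability $1-o(1)$, all such forms are within $O(h^{d/2+1})$ of their means. This is $o(h^d)$ because $d\ge3$.

Let $P=QQ^\top$, and let $P_1,\dots,P_d$ be its diagonal blocks on the $d$ groups. The mean of $\langle\iota(g),P^{\otimes d}\iota(g)\rangle$ is a sum over permutations of the $d$ modes. Each permutation contributes one product for $I$ and one for $\gamma K$. Such a product has one factor per cycle, and each factor is the trace of a contraction of size $2h$. So only the identity permutation contributes more than $O(h^{d-1})$. For the tensor $\iota(g)$ we get, uniformly in $Q$,
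\[
\err(Q)=(2h)^d-\prod_j\tr P_j-\gamma\prod_j\tr(P_jU_j)+o(h^d).
\]
The same formula holds for projectors of any rank. The block diagonal projector with blocks $(I+U_j)/2$ has rank $dh\le r$. Hence $\OPT\le(2^d-1-\gamma+o(1))h^d$.

For a general $Q$, we have $\prod_j\tr P_j\le(r/d)^d$ by the arithmetic-geometric mean inequality. Also $|\tr(P_jU_j)|\le h$, because $0\preceq P_j\preceq I$. Therefore
\[
\err(Q)\ge(2^d-1-o(1))h^d-h^{d-1}|\tr(P_1U_1)| .
\]
Choose $\gamma<1$ so that $2c_1:=2^d-1-\alpha(2^d-1-\gamma)$ is positive. This is possible by the assumption on $\alpha$.

The quantity $\sqrt{\err(Q)}$ is a $1$-Lipschitz function of the tensor. So an $\alpha$-approximation of $\tX$ has error at most $\alpha\,\OPT+C\sqrt\delta\,h^d$ on $\iota(g)$. For small $\delta$ and large $r$, this forces $|\tr(P_1U_1)|\ge c_1h$. We define $\mathcal G$ by this inequality.

For fixed $Q$, the function $O_1\mapsto\tr(P_1U_1)$ has mean zero and Lipschitz constant at most $2\sqrt h$. The second claim follows from Theorem~\ref{thm:lsi}. \qed

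\section{Proof of Lemma~\ref{lem:sample}}

Multiply a monomial of degree at most $d$ by the signs of $d$ distinct coordinates. The Gaussian mean of the result vanishes unless the monomial is the product of those coordinates. In that case it is $(2/\pi)^{d/2}$. Put $c_d=\frac12\sqrt{d!}\,(2/\pi)^{d/2}$.

When $w=1$, the moments of $\mu_a$ of order below $d$ are therefore Gaussian, and the $d$-th moment exceeds the Gaussian one by $2c_d\iota(a)$. The odd moments of a centered Gaussian vanish, and so do its cumulants of order at least $3$. For the signed moment, the random sign cancels the Gaussian part. So in every cancelling case, the population target of $\mu_a$ is $2c_d\iota(a)$.

The average of $\mu_a$ and $\mu_{a'}$ is $\mu_{(a+a')/2}$, and all densities relative to $\mu_0$ are at most $2$. Each empirical moment of order at most $d$ thus differs from the corresponding moment of this average by $O(p^{-1/2})$ in $L^{2d}$. Clipping and rounding add $O(1/p)$. Each entry of $\tX$ is a fixed polynomial of degree at most $d$ in these moments, so its mean squared error is $O(1/p)$. There are at most $d^dD$ nonzero entries. \qed

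\section{Proof of Lemma~\ref{lem:info}}

Let $f_z(a)\in[0,1]$ be the probability of the message $z$ given $a$. We discard the messages for which $f_z$ vanishes almost everywhere. Given $O$, the pair $(z,b)$ has the smooth positive density
\[
p_O(z,b)=\big(f_z*\nor(0,I+\gamma K)\big)(b).
\]
Put $\sigma^2=1-\gamma$ and $q_z=f_z*\nor(0,\sigma^2I)$. Then $p_O=q_z*\nor_O$, where $\nor_O=\nor(0,\gamma(I+K))$. The functions $q_z$ do not depend on $O$, and $\sum_zq_z=1$.

\emph{Step 1: the Hessian of $q_z$.} Let $H=\nabla^2q_z(b)/q_z(b)$. Take a symmetric $M$ with $\|M\|=1$ and a standard Gaussian vector $\zeta$, and put $X=\zeta^\top M\zeta-\tr M$. Differentiating the Gaussian kernel gives
\[
\sigma^2\tr(MH)=\E[Xf_z(b+\sigma\zeta)]/q_z(b).
\]
Diagonalizing $M$ shows that $\E e^{X/4}\le2$. By Jensen's inequality and $f_z\le1$, the right side is at most $4\log(2/q_z(b))$. Hence $\|H\|\le4\sigma^{-2}\log(2/q_z(b))$.

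Now draw $(z,b)$ with density $q_z(b)$. There are at most $2^s$ messages, so the event $q_z(b)\le2^{-s}e^{-u}$ has probability at most $e^{-u}$. Therefore
\begin{equation}\label{eq:H}
\E_H\|H\|^2\le C(s+1)^2 .
\end{equation}

\emph{Step 2: the Fisher information.} Move $O$ along a tangent direction, and write dots for derivatives. The Fourier coefficient of $p_O$ at frequency $\omega$ is that of $f_z$ times $\exp(-\frac12\omega^\top(I+\gamma K)\omega)$. It follows that
\[
\dot p_O=\tfrac\gamma2\tr(\dot K\nabla^2q_z)*\nor_O .
\]
By Cauchy--Schwarz, $(\phi*\nor_O)^2/(q_z*\nor_O)\le(\phi^2/q_z)*\nor_O$ for any smooth $\phi$. Integration over the torus removes the last convolution. This is where the uniform shift is used. We obtain
\[
\sum_z\int_{\mathbb T}\frac{\dot p_O^2}{p_O}\le\E_H\tr(\dot KH)^2,
\]
and the law of $H$ does not depend on $O$. Summing over an orthonormal basis of tangent directions gives
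\[
\sum_z\int_{\mathbb T}\frac{\|\nabla_Op_O\|^2}{p_O}\le\E_H\|\nabla_O\tr(KH)\|^2 .
\]

\emph{Step 3: averaging over $O$.} The function $\tr(KH)$ is linear in each $O_j$. Its squared Euclidean gradient in $O_j$ therefore equals $h\,\E_{O_j}\tr(KH)^2$, and the Riemannian gradient is no larger. By \eqref{eq:iso},
\[
\E_O\|\nabla_O\tr(KH)\|^2\le Ch\|H\|^2/D .
\]
Apply Theorem~\ref{thm:lsi} to $O\mapsto p_O(z,b)$, sum over $z$ and integrate over $b$. The left side becomes the mutual information. With \eqref{eq:H},
\[
I(O;z,b)\le\frac Ch\,\E_O\sum_z\int_{\mathbb T}\frac{\|\nabla_Op_O\|^2}{p_O}\le\frac{C(s+1)^2}D .
\]
This completes the proof. \qed

\end{document}
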